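# Estimating the Fréchet distance from fewer observations than dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet (Bures–Wasserstein) distance compares two distributions on $\mathbb R^d$ through their means and covariance matrices, and remains finite when these matrices are singular. We consider distributions with bounded means that satisfy a normalised fourth-moment condition, a class that contains every distribution on the centred ball of radius $1/2$. We show that the minimax error for estimating the squared distance from two samples of size $n$ has order $\min\{1,\sqrt{d/(n\ln 2d)}\}$, for all $n$ and $d$. Uniformly consistent estimation is therefore possible with $n=o(d)$. When the means are known to be zero, estimators that use only the two empirical second-moment matrices cannot improve on the order $\min\{1,\sqrt{d/n}\}$.

**Keywords** Fréchet distance; Bures–Wasserstein distance; singular covariance; unbiased estimation; minimax risk; Chebyshev polynomial

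**MSC** 62H12, 62C20, 62G05

## 1. Introduction

Two multivariate data-sets are often compared through their means and covariance matrices. In high dimension these matrices tend to be nearly singular, and distances built on inverses or determinants become unusable. Pronzato, Wynn and Zhigljavsky [14] responded by replacing the inverse with a polynomial in the covariance matrix. Their simplicial distances derive from simplicial variances, which can be estimated without bias and without a model. This raises a statistical question. How accurately can a distance between two possibly singular distributions be estimated without a model, and must the sample size exceed the dimension?

We answer this question for the squared Fréchet distance [6],
$$D(\mu_1,\mu_2)=\|a_1-a_2\|^2+\mathrm{Tr}\,\Sigma_1+\mathrm{Tr}\,\Sigma_2-2\,\mathrm{Tr}\big[(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\big],$$
where $\mu_i$ has mean $a_i$ and covariance matrix $\Sigma_i$. Its covariance part is the squared Procrustes distance [7], and $D$ is the standard score for generative models, under the name FID [11]. We work on the class $\mathscr M$ of probability measures on $\mathbb R^d$ whose mean $a$ and covariance matrix $\Sigma$ satisfy
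$$\|a\|\le1,\qquad \mathsf E\{\|X-a\|^2(X-a)(X-a)^\top\}\preceq\Sigma. \tag{1}$$
It contains all measures on the centred ball of radius $1/2$ and all centred measures on the unit ball. It also contains the normal distributions with $\|a\|\le1$ and $\mathrm{Tr}\,\Sigma\le1/3$.

The main result is that, for two independent samples of size $n$ and for all $n,d\ge1$,
$$\inf_{\widehat D}\ \sup_{\mu_1,\mu_2\in\mathscr M}\mathsf E|\widehat D-D(\mu_1,\mu_2)|\ \asymp\ \min\Big\{1,\sqrt{\frac{d}{n\ln 2d}}\Big\}. \tag{2}$$
Uniformly consistent estimation is thus possible exactly when $n\ln(2d)/d\to\infty$, even though the samples may span a vanishing fraction of the dimensions. Like the distances of [14], the estimator has an order $k$, which replaces $d$ when the distributions are close to singular. We also show that, for known zero means, no function of the two empirical second-moment matrices can gain the logarithm in (2).

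The bias of the plug-in estimator of $D$ is well documented [2]. Corrections have been based on extrapolation in $1/n$ [4], on random matrix theory for normal samples [15], and on high-order expansions around positive definite matrices [3]. Kong and Valiant [12] estimate the spectrum of one covariance matrix from $o(d)$ observations, when the data are linear images of vectors with i.i.d. coordinates. The gain of a logarithm is familiar for discrete distributions [10, 16, 18]. The closest result is that of Han, Jiao and Weissman [9] on the squared Hellinger distance, which is the special case of $D$ where all observations lie in $\{\pm e_1,\dots,\pm e_d\}$. The discrete methods work coordinate by coordinate, whereas here the two matrices have unknown and different eigenvectors. To our knowledge, no estimator of $D$ in the literature is uniformly consistent over bounded distributions when $n=O(d)$.

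The construction starts from a feature of [14]. If $S_{k,\mu}$ is the matrix of the simplicial Mahalanobis distance, then $\Sigma_\mu S_{k,\mu}$ is a polynomial in $\Sigma_\mu$ that acts as a soft projector onto its leading eigenspaces. We build such a projector at every scale, together with an unbiased estimator of it. We then recover $D$ by integrating, over scales, a polynomial count of the directions in which the projectors of $\mu_1$ and $\mu_2$ overlap.

Section 2 develops these tools. Section 3 defines the estimator, proves (2) and discusses the choice of $k$. Two examples are given in Section 4, and auxiliary lemmas are collected in the Appendix.

## 2. Polynomial projectors and their overlap

### 2.1. Notation

- $\|\cdot\|$ is the Euclidean or Frobenius norm, $\preceq$ is the Loewner order, and $e_1,\dots,e_d$ is the canonical basis. For a real random variable $Z$, $\|Z\|_{L^2}=(\mathsf EZ^2)^{1/2}$.
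- $c$ and $C$ are positive absolute constants that may change from line to line. Numbered constants are fixed.
- For $A,B\succeq0$, let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A^{1/2}B^{1/2}$. We write $F(A,B)=\sum_i\sigma_i$ and $\rho_k(A,B)=\sum_{i>k}\sigma_i$. For independent $X\sim\mu_1$ and $Y\sim\mu_2$ we then have $D=\mathsf E\|X-Y\|^2-2F(\Sigma_1,\Sigma_2)$.
- The rescaled Chebyshev polynomials $u_j$ are given by $u_0=0$, $u_1=1$ and $u_{j+1}(x)=(2-x)u_j(x)-u_{j-1}(x)$. For $s=2\sin(\theta/2)\in[0,1]$, that is, $\theta\in[0,\pi/3]$,
$$u_j(s^2)=\frac{\sin j\theta}{\sin\theta},\qquad |u_j(s^2)|\le j,\qquad s^2u_j^2(s^2)=\frac{\sin^2j\theta}{\cos^2(\theta/2)}\le\frac43. \tag{3}$$

Taking traces in (1) gives $(\mathrm{Tr}\,\Sigma)^2\le\mathsf E\|X-a\|^4\le\mathrm{Tr}\,\Sigma$. Hence $\mathrm{Tr}\,\Sigma\le1$ and $0\le D\le6$ on $\mathscr M$.

We remove the mean by differencing. Let $X,X'$ be independent with law $\mu\in\mathscr M$, and put $\xi=(X-X')/2$ and $A=\Sigma/2$. Expansion gives
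$$16\,\mathsf E\{\|\xi\|^2\xi\xi^\top\}=2\,\mathsf E\{\|X-a\|^2(X-a)(X-a)^\top\}+2(\mathrm{Tr}\,\Sigma)\Sigma+4\Sigma^2\preceq8\Sigma .$$
Therefore
$$\mathsf E\{\xi\xi^\top\}=A,\qquad \mathsf E\{\|\xi\|^2\xi\xi^\top\}\preceq A,\qquad \mathrm{Tr}\,A\le1/2. \tag{4}$$

### 2.2. Unbiased estimation of a soft projector

Let $0\preceq P\preceq I$. We say that a random matrix $\widehat P$, not necessarily symmetric, *estimates $P$ at noise level $\varepsilon$* if $\mathsf E\widehat P=P$ and, for every fixed $d\times d$ matrix $M$,
$$\mathsf E\|(\widehat P-P)M\|^2\le\varepsilon\|P^{1/2}M\|^2,\qquad \mathsf E\,\mathrm{Tr}^2[(\widehat P-P)M]\le\varepsilon\|P^{1/2}M\|^2. \tag{5}$$
Under (4), $\xi\xi^\top$ estimates $A$ at noise level 1, since both left-hand sides are at most $\mathsf E\{\|\xi\|^2\|M^\top\xi\|^2\}$.

Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, with $m\ge2$. For a scale $v\ge1$, put
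$$\widehat P_v=\frac1{mv}\sum_{j=1}^m\xi_j\xi_j^\top .$$
For $0<v<1$, put $\eta=12/[(m^2-1)v]$ and
$$W_0=0,\quad W_1=I,\quad W_{j+1}=(2I-\eta\,\xi_j\xi_j^\top)W_j-W_{j-1},\qquad \widehat P_v=\frac12\Big(I-\frac{W_m}{m}\Big).$$
Random three-term recurrences, and the expansion of their variance in Chebyshev polynomials, were used in [5] to compute a leading eigenvector. We need the following relative bound, which does not involve the dimension.

**Theorem 1.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Assume (4), and assume $\eta\le1$ if $v<1$. Then $P_v=\mathsf E\widehat P_v$ satisfies*
$$A(vI+C_1A)^{-1}\preceq P_v\preceq A/v,\qquad P_v\preceq I, \tag{6}$$
*and $\widehat P_v$ estimates $P_v$ at noise level $\exp\{C_2/(mv)\}-1$. For $v\ge1$ the noise level can be taken to be $1/(mv)$.*

*Proof.* The case $v\ge1$ follows from independence, so let $v<1$. We have $\mathsf EW_j=U_j:=u_j(\eta A)$. Hence $P_v=\varphi(A)$ with $\varphi(x)=[1-u_m(\eta x)/m]/2$, and Lemma 1 in the Appendix gives (6).

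Since $\eta m^2\le16/v$, (3) gives $\eta x\,u_j^2(\eta x)\le16\min\{1,x/v\}$ for $j\le m$ and $x\in[0,1]$. By (3) and Lemma 1,
$$U_j^2\preceq m^2I,\qquad \eta AU_j^2\preceq\tfrac43I,\qquad \eta AU_j^2\preceq CP_v\qquad(j\le m). \tag{7}$$
Put $E_l=\xi_l\xi_l^\top-A$. The recurrence reads $W_{j+1}=(2I-\eta A)W_j-W_{j-1}-\eta E_jW_j$, so
$$W_j=U_j-\eta\sum_{l=1}^{j-1}U_{j-l}E_lW_l. \tag{8}$$
As $W_l$ depends only on $\xi_1,\dots,\xi_{l-1}$, the summands are martingale differences.

Fix $M$ and let $f_j=\eta\,\mathsf E\|A^{1/2}W_jM\|^2$. Orthogonality in (8), together with (7) and (5) for $\xi_l\xi_l^\top$, gives
$$f_j\le C\|P_v^{1/2}M\|^2+\tfrac43\eta^2\sum_{l<j}\mathsf E\|E_lW_lM\|^2\le C\|P_v^{1/2}M\|^2+\tfrac43\eta\sum_{l<j}f_l .$$
By induction, $f_j\le Ce^{4\eta m/3}\|P_v^{1/2}M\|^2$ for $j\le m$.

Now $\widehat P_v-P_v=\frac{\eta}{2m}\sum_{l<m}U_{m-l}E_lW_l$. By (5) and (7), both $\mathsf E\|U_{m-l}E_lW_lM\|^2$ and $\mathsf E\,\mathrm{Tr}^2[E_lW_lMU_{m-l}]$ are at most $m^2f_l/\eta$. Both left-hand sides of (5) for $\widehat P_v$ are therefore at most
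$$\frac\eta4\sum_{l<m}f_l\le C\eta m\,e^{4\eta m/3}\|P_v^{1/2}M\|^2 .$$
Finally, $\eta m\le16/(mv)$, and $te^t\le e^{2t}-1$ for $t\ge0$. ■

### 2.3. The overlap of two projectors

Fix an integer $K\ge2$ and put $w_j=(K-j)/K^2$, so that $\sum_{j=1}^Kw_j\le1/2$. With $s=2\sin(\theta/2)$, define
$$h(s)=\sum_{j=1}^Kw_j(2-2\cos j\theta)=1-\frac{\sin^2(K\theta/2)}{K^2\sin^2(\theta/2)},\qquad g_l=\sum_{j=l}^Kw_ju_j .$$
The function $h$ is an even polynomial in $s$ that vanishes at 0 and is close to 1 when $s\gg1/K$. Smoothing spectral counts in this way is standard in the kernel polynomial method [17].

Let $0\preceq P,Q\preceq I$, and let $s_1,\dots,s_d\in[0,1]$ be the singular values of $P^{1/2}Q^{1/2}$. We wish to estimate
$$H(P,Q)=\sum_{i=1}^dh(s_i).$$
Let $\widehat P^{(l)},\widehat Q^{(l)}$, $l=1,\dots,K$, be mutually independent estimates of $P$ and $Q$ at noise level $\varepsilon$. Define
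$$V_{2l-1}=\begin{pmatrix}I&\widehat Q^{(l)}\\0&I\end{pmatrix},\qquad V_{2l}=\begin{pmatrix}I&0\\-\widehat P^{(l)}&I\end{pmatrix},\qquad \Phi_r=V_r\cdots V_1,$$
with $\Phi_0=I$, and
$$\widehat H=\sum_{j=1}^Kw_j\,(2d-\mathrm{Tr}\,\Phi_{2j}). \tag{9}$$
The matrices $V_i$ are noisy steps of the symplectic Euler scheme for the energy $q^\top Pq+p^\top Qp$. Near-conservation of this energy will control the variance.

For polynomials $\mathbf f=(f_1,\dots,f_K)$, define the linear statistic
$$\mathcal L(\mathbf f)=\sum_{l=1}^K\Big\{\mathrm{Tr}[(\widehat P^{(l)}-P)f_l(QP)Q]+\mathrm{Tr}[(\widehat Q^{(l)}-Q)f_l(PQ)P]\Big\}.$$
With $G=P^{1/2}Q^{1/2}$ we have $P^{1/2}f_l(QP)Q=Gf_l(G^\top G)Q^{1/2}$, and similarly with $P$ and $Q$ exchanged. Thus (5) and independence give
$$\mathsf E\,\mathcal L(\mathbf f)^2\le K\varepsilon\,\mathrm{Tr}(P+Q)\,\max_l\sup_{0\le s\le1}s^2f_l^2(s^2). \tag{10}$$

**Theorem 2.** *The estimator $\widehat H$ is unbiased for $H(P,Q)$. With $\mathbf g=(g_1,\dots,g_K)$ and $\beta=(1+3\varepsilon)^{2K}-1$,*
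$$\widehat H-H(P,Q)=\mathcal L(\mathbf g)+R,\qquad \mathsf ER^2\le\beta^2\,\mathrm{Tr}(P+Q).$$

*Proof.* Bars denote expectations. We have $\bar\Phi_{2j}=T^j$, where
$$T=\bar V_2\bar V_1=\begin{pmatrix}I&Q\\-P&I-PQ\end{pmatrix},\qquad \det(zI-T)=\det[(z-1)^2I+zPQ].$$
The eigenvalues of $T$ are thus $e^{\pm\mathrm i\theta_i}$, where $s_i=2\sin(\theta_i/2)$. This proves unbiasedness.

Moreover, $T+T^{-1}=\mathrm{diag}(2I-QP,\,2I-PQ)$. The recurrence $T^{j+1}=(T+T^{-1})T^j-T^{j-1}$ then gives the off-diagonal blocks
$$(T^j)_{12}=u_j(QP)Q,\qquad (T^j)_{21}=-u_j(PQ)P. \tag{11}$$

For $z=(q,p)\in\mathbb R^{2d}$, put
$$|z|^2=q^\top Pq+p^\top Qp,\qquad \mathcal E_\pm(z)=|z|^2\pm q^\top PQp .$$
Direct substitution gives $\mathcal E_-(\bar V_1z)=\mathcal E_+(z)$ and $\mathcal E_+(\bar V_2z)=\mathcal E_-(z)$. Since $G$ is a contraction, $\frac12|z|^2\le\mathcal E_\pm(z)\le\frac32|z|^2$. Hence every product of consecutive matrices $\bar V_i$ multiplies $|z|^2$ by at most 3.

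For a $2d\times d$ matrix $Z$, let $|Z|^2$ be the sum of $|z|^2$ over its columns. By (5) and $P,Q\preceq I$, we have $\mathsf E|(V_i-\bar V_i)Z|^2\le\varepsilon|Z|^2$ for fixed $Z$. The summands in
$$\Phi_r-\bar\Phi_r=\sum_{i=1}^r\bar V_r\cdots\bar V_{i+1}(V_i-\bar V_i)\Phi_{i-1} \tag{12}$$
are martingale differences, so
$$\mathsf E|(\Phi_r-\bar\Phi_r)Z|^2\le3\varepsilon\sum_{i=0}^{r-1}\mathsf E|\Phi_iZ|^2 .$$
Since $|\bar\Phi_rZ|^2\le3|Z|^2$, induction gives $\mathsf E|\Phi_rZ|^2\le3(1+3\varepsilon)^r|Z|^2$. Consequently,
$$\mathsf E|(\Phi_r-\bar\Phi_r)Z|^2\le3\beta|Z|^2\qquad(r\le2K). \tag{13}$$

Take the trace of (12) with $r=2j$, and split $\Phi_{i-1}$ into its mean and its fluctuation. Then $\mathrm{Tr}\,\Phi_{2j}-\mathrm{Tr}\,T^j=\ell_j+R_j$, where
$$\ell_j=\sum_{i\le2j}\mathrm{Tr}[(V_i-\bar V_i)\,\bar\Phi_{i-1}\bar V_{2j}\cdots\bar V_{i+1}],$$
$$R_j=\sum_{i\le2j}\mathrm{Tr}[(V_i-\bar V_i)M_i],\qquad M_i=(\Phi_{i-1}-\bar\Phi_{i-1})\bar V_{2j}\cdots\bar V_{i+1}.$$

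For even $i$, the deterministic product in $\ell_j$ is $\bar V_1T^{j-1}$, which has the same first block row as $T^j$. For odd $i$ it is $T^{j-1}\bar V_2$, which has the same first block column as $T^j$. By (11),
$$\ell_j=-\sum_{l\le j}\Big\{\mathrm{Tr}[(\widehat P^{(l)}-P)u_j(QP)Q]+\mathrm{Tr}[(\widehat Q^{(l)}-Q)u_j(PQ)P]\Big\}.$$
Thus $-\sum_jw_j\ell_j=\mathcal L(\mathbf g)$.

The terms of $R_j$ are martingale differences. The term with $i=2l$ is $-\mathrm{Tr}[(\widehat P^{(l)}-P)(M_i)_{12}]$. By (5) and (13), its second moment is at most
$$\varepsilon\,\mathsf E\Big|M_i\binom0I\Big|^2\le9\varepsilon\beta\,\Big|\binom0I\Big|^2=9\varepsilon\beta\,\mathrm{Tr}\,Q .$$
For odd $i$ the same argument gives $9\varepsilon\beta\,\mathrm{Tr}\,P$. Since $6K\varepsilon\le\beta$, we obtain $\mathsf ER_j^2\le2\beta^2\,\mathrm{Tr}(P+Q)$. Minkowski's inequality applied to $R=-\sum_jw_jR_j$ completes the proof. ■

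### 2.4. An integral representation

Put $\kappa=\int_0^1h'(s)\,s^{-1}\,\mathrm ds$. The next result uses only the inequalities (6), so the projectors need not approximate any prescribed function closely. Its proof is a form of the Birman–Schwinger counting argument.

**Theorem 3.** *Let $A,B\succeq0$ with $\mathrm{Tr}(A+B)\le1$, and let $k\ge1$ be an integer. For $v\ge1/k$, let $P_v$ and $Q_v$ depend measurably on $v$ and satisfy (6) for $A$ and $B$ respectively. Then*
$$\Big|\frac1\kappa\int_{1/k}^\infty H(P_v,Q_v)\,\mathrm dv-F(A,B)\Big|\le C\Big[\frac1K+\rho_k(A,B)\Big].$$

*Proof.* Write $F=F(A,B)$. For $s>0$, let $\nu(v,s)$ be the number of singular values of $P_v^{1/2}Q_v^{1/2}$ that exceed $s$. The squared singular values are the eigenvalues of $Q_v^{1/2}P_vQ_v^{1/2}$, and also of $P_v^{1/2}Q_vP_v^{1/2}$. They are therefore monotone in each of the two matrices.

By (6), $\nu_-\le\nu\le\nu_+$. Here $\nu_+(v,s)=\#\{i:\sigma_i>sv\}$, and $\nu_-(v,s)$ counts the singular values exceeding $s$ of
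$$(vI+C_1A)^{-1/2}A^{1/2}B^{1/2}(vI+C_1B)^{-1/2}.$$
Both bounds are defined for all $v>0$. Put
$$\Omega=\begin{pmatrix}0&A^{1/2}B^{1/2}\\B^{1/2}A^{1/2}&0\end{pmatrix},\qquad \Gamma=C_1\begin{pmatrix}A&0\\0&B\end{pmatrix}.$$
Then $\nu_-(v,s)$ is the number of eigenvalues of $(vI+\Gamma)^{-1/2}\Omega(vI+\Gamma)^{-1/2}$ above $s$. By Sylvester's law of inertia, it equals the number of eigenvalues of $\Omega-s\Gamma$ above $sv$.

Let $\Pi$ be the orthogonal projector onto the positive eigenspace of $\Omega$, and let $(\cdot)_+$ denote the positive part of a symmetric matrix. Then
$$\int_0^\infty\nu_-\,\mathrm dv=\frac{\mathrm{Tr}(\Omega-s\Gamma)_+}{s}\ge\frac{\mathrm{Tr}[\Pi(\Omega-s\Gamma)]}{s}\ge\frac Fs-C_1,\qquad \int_0^\infty\nu_+\,\mathrm dv=\frac Fs .$$
Also,
$$\int_0^{1/k}\nu_-\,\mathrm dv\le\sum_i\min\Big\{\frac1k,\frac{\sigma_i}s\Big\}\le1+\frac{\rho_k}{s}.$$
Hence
$$0\le\frac Fs-\int_{1/k}^\infty\nu(v,s)\,\mathrm dv\le C_1+1+\frac{\rho_k}s. \tag{14}$$
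Finally, $H(P_v,Q_v)=\int_0^1h'(s)\nu(v,s)\,\mathrm ds$. Multiply the middle term of (14) by $h'(s)/\kappa$ and integrate over $(0,1)$. Fubini's theorem applies because $h'(s)/s$ is bounded, and Lemma 2 gives the result. ■

## 3. Estimation of the Fréchet distance

### 3.1. The estimator of order $k$

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent samples from $\mu_1$ and $\mu_2$. Fix an absolute constant $c_0\in(0,1/4]$ with $96\,C_2c_0^2\le1$. For an integer $k\ge1$, put
$$K=\Big\lfloor c_0\sqrt{n\ln(2k)/k}\Big\rfloor .$$
If $K<2$, set $\widehat D_k=0$. Otherwise put $m=\lfloor n/(2K)\rfloor$ and proceed as follows.

1. Arrange the differences $(X_{2i-1}-X_{2i})/2$ into $K$ disjoint batches of size $m$, and do the same for the second sample.
2. For each $v\ge1/k$, compute $\widehat P_v^{(l)}$ and $\widehat Q_v^{(l)}$ from the $l$-th batches as in Section 2.2. Combine them into $\widehat H_v$ by (9).
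3. Let $\widehat D_k$ be the point of $[0,6]$ closest to
$$\frac1n\sum_{i=1}^n\|X_i-Y_i\|^2-\frac4\kappa\int_{1/k}^\infty\widehat H_v\,\mathrm dv .$$

The same data are used at all scales. On each of $[1/k,1)$ and $[1,\infty)$, $\widehat H_v$ is a polynomial in $1/v$ of degree at most $n$, with no constant or linear term. The integral therefore converges, and it can be evaluated in a number of arithmetic operations polynomial in $n$ and $d$. We have not tried to optimise the constants.

**Theorem 4.** *For all $n,d,k\ge1$ and all $\mu_1,\mu_2\in\mathscr M$,*
$$\|\widehat D_k-D(\mu_1,\mu_2)\|_{L^2}\le C\Big[\min\Big\{1,\sqrt{\frac k{n\ln2k}}\Big\}+\rho_k(\Sigma_1,\Sigma_2)\Big].$$

*Proof.* The error never exceeds 6, which settles the case $K<2$. Let $K\ge2$.

We first check that Theorem 1 applies. Since $2\le K\le c_0\sqrt n$, we have $m\ge2$ and $m\ge n/(4K)$. Hence $k/m\le2K^2k/n\le2c_0^2\ln2k$. For $v\ge1/k$ this gives
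$$\eta\le\frac{16k}{m^2}\le64c_0^4\,\frac{\ln^22k}{k}\le128c_0^4\le1 .$$

Put $A=\Sigma_1/2$ and $B=\Sigma_2/2$, so that $D=\mathsf E\|X-Y\|^2-4F(A,B)$. The empirical mean in step 3 is unbiased, with variance at most $\mathsf E\|X-Y\|^4/n\le256/n$. By Theorems 2 and 3, the bias of $\kappa^{-1}\int_{1/k}^\infty\widehat H_v\,\mathrm dv$ for $F(A,B)$ is at most $C[1/K+\rho_k(\Sigma_1,\Sigma_2)]$, which has the required order. It remains to bound the fluctuation of the integral.

Put $\gamma=6C_2K/m$. By the choice of $c_0$,
$$\gamma\le24C_2K^2/n\le\frac{\ln2k}{4k}.$$
Let $\beta_v$, $\mathcal L_v$ and $R_v$ be the quantities of Theorem 2 at scale $v$, with noise level $\varepsilon_v=\exp\{C_2/(mv)\}-1$. Using $1+3\varepsilon\le(1+\varepsilon)^3$ and (6), we obtain, for $v\ge1/k$,
$$\beta_v\le e^{\gamma/v}-1\le(2k)^{1/4}\gamma/v,\qquad \mathrm{Tr}(P_v+Q_v)\le1/v .$$
Minkowski's inequality then gives
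$$\Big\|\int_{1/k}^\infty R_v\,\mathrm dv\Big\|_{L^2}\le2(2k)^{1/4}\gamma\sqrt k\le(2k)^{1/4}\sqrt{\gamma\ln2k}. \tag{15}$$
By (10) and Lemma 2, $\mathsf E\mathcal L_v(\mathbf g)^2\le9K\varepsilon_v/v\le2\beta_v/v$. Hence
$$\Big\|\int_{1/k}^1\mathcal L_v(\mathbf g)\,\mathrm dv\Big\|_{L^2}\le(2k)^{1/8}\sqrt{2\gamma}\,\ln k. \tag{16}$$

For $v\ge1$ we have $\widehat P_v^{(l)}=\widehat P_1^{(l)}/v$ and $\widehat Q_v^{(l)}=\widehat Q_1^{(l)}/v$. Therefore
$$\int_1^\infty\mathcal L_v(\mathbf g)\,\mathrm dv=\mathcal L_1(\mathbf f),\qquad f_l(x)=\int_1^\infty g_l(x/v^2)\,v^{-2}\,\mathrm dv .$$
Lemma 2 gives $|sf_l(s^2)|\le3\int_0^\infty\min\{t,1/t\}\,t^{-1}\mathrm dt=6$ on $[0,1]$. Applying (10) with noise level $1/m$, we obtain
$$\|\mathcal L_1(\mathbf f)\|_{L^2}\le6\sqrt{K/m}\le6\sqrt\gamma. \tag{17}$$

The sum of (15), (16) and (17) is at most $Ck^{1/3}\sqrt\gamma\le Ck^{1/3}K/\sqrt n$. Since $\kappa\ge cK$ by Lemma 2, its contribution to the error is at most
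$$Ck^{1/3}/\sqrt n\le C\sqrt{k/(n\ln2k)} .$$
Projection onto $[0,6]$ does not increase the error. ■

### 3.2. Optimality

**Theorem 5.** *Relation (2) holds for all $n,d\ge1$, with absolute constants, and $\widehat D_d$ attains the rate. The lower bound already holds for centred measures on the unit ball, with a suitable $\mu_2$ known in advance.*

The lower bound follows the method of moment-matching priors [13, 18], which was applied to the Hellinger distance in [9]. We give a proof that covers all $n$ and $d$.

*Proof.* The upper bound is Theorem 4 with $k=d$.

For the lower bound, let $r\le d$ and let $\mu_2$ be uniform on $\{\pm e_1,\dots,\pm e_r\}$. Given $x_1,\dots,x_r\ge0$ with sum at most $n$, let $\mu_x$ put mass $x_i/(2n)$ at each of $\pm e_i$ and the remaining mass at 0. Then
$$D(\mu_x,\mu_2)=t(x):=1+\sum_{i=1}^r\Big[\frac{x_i}n-2\sqrt{\frac{x_i}{nr}}\Big].$$
The numbers of observations falling in the sets $\{\pm e_i\}$ are sufficient for $x$.

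First take $r=1$ and $x_1\in\{0,1/4\}$. The two sample laws are within total variation distance $1/4$, and the two values of $D$ differ by at least $1/(2\sqrt n)$. By Lemma 4, the minimax risk is at least $c/\sqrt n$. We may therefore assume that both $n$ and $d$ exceed a large absolute constant.

Put $L=\lceil\log_2(8d)\rceil$ and $r=\min\{d,\lfloor nL/256\rfloor\}$. For $\omega\in\{0,1\}$, draw $x_1,\dots,x_r$ independently from the law $\pi_\omega$ of Lemma 3. Take $\mu_1=\mu_x$ if
$$\sum_ix_i\le16r/L, \tag{18}$$
and let $\mu_1$ be the point mass at 0 otherwise. By Markov's inequality, (18) has probability at least $15/16$. When it holds, an observation is non-zero with probability at most $1/16$.

The laws $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ are within total variation distance $p$ [1]. Given their total, multinomial counts and independent Poisson counts with the same means have the same law. Under prior $\omega$, the counts are therefore within distance $1/8$ of $r$ independent Poisson mixtures with mixing law $\pi_\omega$. By Lemma 3, the data laws under the two priors are within distance $1/4+r2^{-L}\le1/2$.

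Let $t_\omega$ be the mean of $t(x)$ under $\pi_\omega^{\otimes r}$, and put $\delta=|t_0-t_1|/4$. Lemma 3 gives
$$\delta\ge c\sqrt{\frac r{nL}},\qquad \mathrm{var}\,t(x)\le\frac{2r}{n^2L}+\frac8{nL}\le C\delta^2\Big(\frac1n+\frac1r\Big).$$
As $n$ and $r$ are large, Chebyshev's inequality and (18) show that $|D-t_\omega|\le\delta$ with prior probability at least $7/8$. Lemma 4 bounds the minimax risk below by $\delta/8$, which has the order stated in (2). ■

### 3.3. Choosing $k$

The dimension does not appear in Theorem 4. When the distributions are close to singular, $k$ should balance the two terms of the bound, and this choice is optimal in the following sense.

**Corollary 1.** *Let $\alpha>0$, and consider the pairs of measures in $\mathscr M$ such that $\rho_k(\Sigma_1,\Sigma_2)\le k^{-\alpha}$ for all $k\ge1$. For $n\ge n_0(\alpha)$ and $d\ge(n\ln n)^{1/(2\alpha+1)}$, the minimax mean absolute error over this class has order $(n\ln n)^{-\alpha/(2\alpha+1)}$, with constants depending only on $\alpha$.*

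*Proof.* For the upper bound, take $k=\lceil(n\ln n)^{1/(2\alpha+1)}\rceil$ in Theorem 4.

For the lower bound, use the priors of Theorem 5 in a subspace of dimension $d'=\lfloor c_\alpha(n\ln n)^{1/(2\alpha+1)}\rfloor$. For large $n$ we have $r=d'$, and $L$ has order $\ln n$. By (18) and the Cauchy–Schwarz inequality, every pair used satisfies
$$F(\Sigma_1,\Sigma_2)\le4\sqrt{r/(nL)}\le r^{-\alpha},$$
provided $c_\alpha$ is small enough. Since $\rho_k\le F$, and $\rho_k=0$ for $k\ge r$, these pairs belong to the class. The risk is therefore at least $c\sqrt{r/(nL)}$, which has the stated order. ■

### 3.4. Estimators based on empirical covariance matrices

When the means are known to be zero, it is natural to summarise the samples by $\widehat\Sigma_1=n^{-1}\sum_iX_iX_i^\top$ and $\widehat\Sigma_2=n^{-1}\sum_iY_iY_i^\top$. This summary loses the logarithm. The reason is the classical fact, discussed by Feller [8], that a mixed Poisson law can also be a compound Poisson law.

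**Theorem 6.** *Over the centred measures in $\mathscr M$, the minimax mean absolute error among estimators that depend only on $(\widehat\Sigma_1,\widehat\Sigma_2)$ has order $\min\{1,\sqrt{d/n}\}$, for all $n,d\ge1$.*

*Proof.* For the upper bound, work in the range of $\Sigma_1$, which contains the observations almost surely. Expand in the eigenbases of $\widehat\Sigma_1$ and $\Sigma_1$, and use $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$. With (1), this gives
$$\mathsf E\|\widehat\Sigma_1^{1/2}-\Sigma_1^{1/2}\|^2\le\mathsf E\|(\widehat\Sigma_1-\Sigma_1)\Sigma_1^{-1/2}\|^2\le d/n .$$
The same holds for the second sample. The nuclear norm of a product is at most the product of the Frobenius norms, so $\mathsf E|F(\widehat\Sigma_1,\widehat\Sigma_2)-F(\Sigma_1,\Sigma_2)|\le2\sqrt{d/n}$. Each trace is estimated with mean error at most $1/\sqrt n$. The plug-in estimator, projected onto $[0,6]$, therefore attains the rate.

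For the lower bound we may again assume that $n$ and $d$ are large. Put $r=\min\{d,\lfloor n/256\rfloor\}$, keep $\mu_2$ as in Theorem 5, and consider two choices of $\mu_1$. In both, the remaining mass is placed at 0.

- Draw $x_1,\dots,x_r$ independently from the exponential law with mean 1, and put mass $x_i/(2n)$ at each of $\pm e_i/\sqrt2$. If $\sum_ix_i>n/16$, use the point mass at 0 instead. This has probability at most $1/16$.
- Put mass $2^{-j}/(2nj)$ at each of $\pm\sqrt{j/2}\,e_i$, for $i\le r$ and $j\ge1$. Both sides of the matrix inequality in (1) then equal $(2n)^{-1}\sum_{i\le r}e_ie_i^\top$, so this unbounded measure belongs to $\mathscr M$.

Replace the number of non-zero observations by a Poisson variable. As before, this costs at most $1/8$ in total variation in each case. The matrix $2n\widehat\Sigma_1$ is then diagonal, with $r$ i.i.d. diagonal entries and zeros elsewhere. The generating functions of these entries in the two cases are
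$$\int_0^\infty e^{x(z-1)}e^{-x}\,\mathrm dx=\frac1{2-z},\qquad \exp\sum_{j\ge1}\frac{2^{-j}}j(z^j-1)=\frac1{2-z}.$$
The two laws of $(\widehat\Sigma_1,\widehat\Sigma_2)$ are thus within distance $1/4$.

Outside the exceptional event,
$$D=1+\sum_{i\le r}\Big[\frac{x_i}{2n}-\sqrt{\frac{2x_i}{nr}}\Big],$$
where $x_i=1$ in the second case. The means of this expression in the two cases differ by $(1-\sqrt\pi/2)\sqrt{2r/n}$, and its variance is at most $C/n$. Since $r$ is large, Chebyshev's inequality and Lemma 4 give the lower bound $c\sqrt{r/n}$. ■

## 4. Examples

### 4.1. Two samples from the same distribution

Let $\mu_1=\mu_2$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that $D=0$. If $N_i$ and $N_i'$ are the counts of $\{\pm e_i\}$ in the two samples, then
$$\mathsf EF(\widehat\Sigma_1,\widehat\Sigma_2)=\frac1n\sum_i\mathsf E\sqrt{N_iN_i'}\le\frac1n\sum_i\mathsf E\{N_iN_i'\}=\frac nd .$$
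Take $n=\lfloor d/\sqrt{\ln d}\rfloor$ and let $d\to\infty$. The plug-in estimate tends in probability to 2, the largest possible value for centred measures on the unit ball. The error of $\widehat D_d$ tends to zero.

### 4.2. Comparison with the simplicial distance

For centred measures, the simplicial distance of [14] is
$$\Delta_k=\tfrac12\mathrm{Tr}[(S_{k,\mu_1}-S_{k,\mu_2})(\Sigma_2-\Sigma_1)].$$
Here $S_{k,\mu}$ is the gradient, at $\Sigma_\mu$, of the logarithm of the $k$-th elementary symmetric function of the eigenvalues.

Take $d=2k+1$ and symmetric measures on $\{0,\pm e_1,\dots,\pm e_d\}$ with
$$\Sigma_1=\mathrm{diag}\big(a,\tfrac1{4k},\dots,\tfrac1{4k}\big),\qquad \Sigma_2=\mathrm{diag}\big(\tfrac12,\tfrac1{4k},\dots,\tfrac1{4k}\big).$$
With $\tau=(k+1)/(4k^2)$, we find
$$\Delta_k=\frac12\Big(\frac12-a\Big)\Big[\frac1{\tau+a}-\frac1{\tau+1/2}\Big].$$
This is asymptotic to $k$ for $a=0$ and to $k/2$ for $a=1/(4k)$. The corresponding sample laws are within total variation distance $n/(4k)$. Thus $\Delta_k$ cannot be estimated with uniformly vanishing relative error from $o(k)$ observations. The gain in (2) therefore depends on the choice of distance.

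## Appendix

**Lemma 1.** *Let $m\ge2$, $\eta=12/[(m^2-1)v]$ and $0\le\eta x\le1$. With $y=x/v$, the function $\varphi(x)=[1-u_m(\eta x)/m]/2$ satisfies*
$$\tfrac14\min\{1,y\}\le\varphi(x)\le\min\{1,y\},\qquad \varphi(x)\ge\frac y{1+C_1y}.$$

*Proof.* Write $\eta x=4\sin^2(\theta/2)$, so that $y=\frac{m^2-1}3\sin^2(\theta/2)$. By (3), $\varphi$ is the average of $\sin^2(l\theta/2)$ over $l\in\{1-m,3-m,\dots,m-1\}$. The average of $l^2$ is $(m^2-1)/3$. The inequality $|\sin lt|\le|l\sin t|$ then gives the upper bound.

If $m\theta\le\pi$, then $\sin^2(l\theta/2)\ge(l\theta/\pi)^2$, so $\varphi\ge4y/\pi^2$. If $m\theta>\pi$, then $m\sin\theta\ge2$, so $\varphi\ge1/4$.

Finally, $\sin^2t\ge t^2-t^4/3$ gives $y-\varphi\le m^4\theta^4/48\le Cy^2$. For $y>0$ it follows that
$$\frac y\varphi-1\le\frac{4\min\{Cy^2,y\}}{\min\{1,y\}}\le C_1y .\qquad ■$$

**Lemma 2.** *For $K\ge2$, $1\le l\le K$ and $0<s\le1$, we have $|s\,g_l(s^2)|\le3\min\{Ks,1/(Ks)\}$. Moreover,*
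$$\int_0^1|h'(s)|\,\mathrm ds\le C,\qquad cK\le\kappa\le\int_0^1\frac{|h'(s)|}s\,\mathrm ds\le CK .$$

*Proof.* By (3), $|g_l(s^2)|\le K/2$ and
$$s\,g_l(s^2)=\frac1{\cos(\theta/2)}\sum_{j\ge l}w_j\sin j\theta .$$
The weights decrease, so Abel summation bounds the last sum in absolute value by $w_l/\sin(\theta/2)\le2/(Ks)$. This proves the first claim.

Differentiating the first expression for $h$ gives $|h'(s)|=|2s\sum_jjw_ju_j(s^2)|\le K^2s$. Differentiating $1-h=4\sin^2(K\theta/2)/(Ks)^2$ gives $|h'(s)|\le C/(Ks^2)$ for $s\ge1/K$. The two upper bounds on the integrals follow.

Integration by parts gives $\kappa=h(1)+\int_0^1h(s)s^{-2}\,\mathrm ds$, and $h\ge0$. For $s\le1/K$,
$$h(s)\ge\frac{4s^2}{\pi^2}\sum_jw_jj^2=\frac{(K^2-1)s^2}{3\pi^2}.$$
Hence $\kappa\ge K/(4\pi^2)$. ■

**Lemma 3.** *For every integer $L\ge2$ there are probability measures $\pi_0,\pi_1$ on $[0,L/16]$ such that:*

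1. *their means are equal, and their first two moments are at most $1/L$;*
2. *$\int\sqrt x\,\mathrm d\pi_1-\int\sqrt x\,\mathrm d\pi_0\ge c/\sqrt L$;*
3. *the Poisson mixtures with mixing laws $\pi_0$ and $\pi_1$ are within total variation distance $2^{-L}$.*

*Proof.* Consider the Jackson kernel
$$J(\theta)=\frac1b\Big[\frac{\sin(L\theta/2)}{\sin(\theta/2)}\Big]^4,\qquad b=\frac{2L^3+L}3 .$$
It is a trigonometric polynomial of degree $2L-2$ with non-negative Fourier coefficients and mean 1, and $J(0)\ge L$.

For $\omega\in\{0,1\}$, let $\Theta_\omega$ take each value $\theta=(2l+\omega)\pi/(4L)$, $0\le l<4L$, with probability $J(\theta)/(4L)$. For any $f$ with an absolutely convergent Fourier series,
$$\mathsf Ef(\Theta_\omega)=\sum_{a\in\mathbb Z}(-1)^{a\omega}\,\widehat{Jf}(4La), \tag{19}$$
where hats now denote Fourier coefficients. Taking $f=1$ confirms that the probabilities sum to 1. Let $\pi_\omega$ be the law of $(L/16)\sin^2(\Theta_\omega/2)$.

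If $f$ is a trigonometric polynomial of degree at most $L$, only $a=0$ contributes to (19). The two laws therefore share their first $L$ moments. Moreover, $\mathsf E\sin^2(\Theta_\omega/2)\le L/b$ and $\mathsf E\sin^4(\Theta_\omega/2)\le1/b$. This proves claim 1.

For $f(\theta)=|\sin(\theta/2)|$ we have $\hat f(j)=-2/[\pi(4j^2-1)]$, which is negative for $j\ne0$. Hence $\widehat{Jf}(4La)<0$ for $a\neq0$. Keeping only the term $a=1$ in the difference,
$$\mathsf Ef(\Theta_1)-\mathsf Ef(\Theta_0)\ge-2\,\widehat{Jf}(4L)\ge\frac{J(0)}{\pi(6L)^2}\ge\frac1{36\pi L}.$$
This proves claim 2.

For claim 3, expand $e^{-x}x^j/j!$ in powers of $x$. Terms of degree at most $L$ cancel, so the $\ell_1$ distance between the mixtures is at most
$$\sum_{l>L}\frac{(L/8)^l}{l!}\le\sum_{l>L}\Big(\frac e8\Big)^l\le2^{-L}.\qquad ■$$

The last lemma is the usual reduction from estimation to testing.

**Lemma 4.** *Suppose that two priors induce data laws within total variation distance $1/2$. Suppose also that $|D-t_\omega|\le\delta$ with probability at least $7/8$ under prior $\omega\in\{0,1\}$, where $|t_0-t_1|=4\delta$. Then every estimator has maximal mean absolute error at least $\delta/8$.*

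*Proof.* Consider the test that selects the $t_\omega$ closest to $\widehat D$. Its two error probabilities sum to at least $1/2$. If it errs while $|D-t_\omega|\le\delta$, then $|\widehat D-D|\ge\delta$. The two probabilities of this last event thus sum to at least $1/4$, so one of them is at least $1/8$. ■
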